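# Radius of Robust Feasibility Formulas for SOS-Convex Programs with Uncertainty in All Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The known semi-definite formulas for the radius of robust feasibility of a convex polynomial program allow uncertainty only in the affine data. This paper lets all coefficients of degree at most $d$ vary in an $\ell_p$ ball, $1<p\le\infty$, so that the perturbed constraints need not be convex. For SOS-convex constraints, and for balls whose weights depend only on the degree of the monomials, the radius is the optimal value of one sum-of-squares program. For these balls, the radius equals the distance to infeasibility for all feasible convex polynomial systems if and only if an explicit univariate polynomial is nonnegative. For unweighted balls with $d\ge2$, this happens exactly when $d$ is even. In contrast, computing the radius is NP-hard, even for linear nominal constraints, under budgeted uncertainty with any fixed $d\ge2$ and rational budget greater than one. For interval uncertainty in the affine terms, the squares, and the products indexed by a fixed countable graph, least eigenvalue $-2$ is the threshold between an exact semi-definite formula and NP-hardness.

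**Keywords.** Robust optimization. Radius of robust feasibility. Non-affine data uncertainty. Sums of squares. Distance to infeasibility.

## 1 Introduction

The radius of robust feasibility measures how much uncertainty a constraint system tolerates before its robust counterpart becomes infeasible. Goberna, Jeyakumar, Li and Linh [10] expressed it by a semi-definite program (SDP) for SOS-convex constraints whose affine data range over a Euclidean ball. For non-affine data they gave an upper bound and asked for tractable formulas. Later work treats other uncertainty sets [6, 8, 21], conic constraints [9] and integer variables [22]; see the survey [11]. As far as we know, all existing SDP formulas for the radius concern affine perturbations.

The non-affine model of [10] perturbs a constraint only by nonnegative multiples of convex polynomials, because the robust problem is in general NP-hard without this restriction [12]. The exact SDP relaxations of robust SOS-convex programs in [7, 16, 17] likewise assume SOS-convexity in every scenario. This excludes the most direct extension of the affine ball model and leads to the question studied here:

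*What becomes of the formula of [10] if the ball contains all the coefficients of the constraints?*

We show that the formula survives unchanged in even degree. If $g_j(x)\le0$, $j=1,\dots,m$, is a feasible SOS-convex system, and each constraint is perturbed in an $\ell_p$ ball of polynomials of degree at most $d$, with $d$ even, then the radius is

$$\min\Big\{\|h\|_p:\ \deg h\le d,\ \ h+\sum_j\lambda_jg_j\text{ is a sum of squares},\ \ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.$$

The reason is that, although the ball contains nonconvex polynomials, its worst member at each point can be chosen SOS-convex. In odd degree $d\ge3$ this formula fails, but a second sum-of-squares constraint repairs it. We prove the repaired formula for all weights that depend only on the degree, and we determine for which of these weights the repair is needed. We also prove a converse. For uniformly bounded, rational semialgebraic uncertainty sets that are compatible across dimensions, any nonconvexity of the worst-case function makes the radius NP-hard to compute.

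Balls of coefficients have appeared in related settings. Marandi et al. [23] derive tractable counterparts of convex quadratic constraints under matrix-norm uncertainty. Hutton, Kaltofen and Zhi [15] compute the distance to the nearest polynomial with a real zero from a quotient like (1) below. Lasserre [19] describes the nearest sum of squares in the $\ell_1$ norm. Lasserre and Magron [20] study moment relaxations under $\ell_\infty$ coefficient uncertainty, with a minimax identity for the relaxed problem. Our main tool is the classical representation of complete homogeneous symmetric polynomials as averages of powers of linear forms. It underlies proofs of Whiteley's inequality [29] and Hunter's positivity theorem [14]; see [1] for its history and for the convexity of these polynomials in even degree.

Section 2 gives an exactness criterion for arbitrary weighted balls. Section 3 derives the formulas for the radius, and Section 4 contains the hardness results.

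**Notations:** We write $\mathbb R[x]_d$ for the polynomials of degree at most $d$ in $x\in\mathbb R^n$, $\Sigma^2[x]$ for the sums of squares, $\Delta_m$ for the unit simplex in $\mathbb R^m$, and $1_n$ for the vector of ones. For a multi-index $\beta$, $|\beta|=\sum_i\beta_i$. For $x\in\mathbb R^n$, the vectors $|x|$, $|x|^q$ and $x^2$ are formed coordinatewise. We put

$$R_f(x;y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

A polynomial $f$ is *SOS-convex* if $v^T\nabla^2f(x)v$ is a sum of squares in $(x,v)$. We use three standard facts.

- **(F1)** The cone $\Sigma^2[x]\cap\mathbb R[x]_d$ is closed [3]. Hence it contains all averages of its members.
- **(F2)** A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares. One that is nonnegative on $[0,\infty)$ equals $s_0(t)+ts_1(t)$ with $s_0,s_1\in\Sigma^2[t]$ [3].
- **(F3)** A nonnegative SOS-convex polynomial is a sum of squares (see [13] and the proof of [10, Theorem 3.1]).

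## 2 Constraints with Uncertain Coefficients

Let $J=\{1,\dots,m\}$. By a *system* we mean a tuple $g=(g_j)_{j\in J}$ of polynomials, of any degrees, such that $\{x\in\mathbb R^n:g_j(x)\le0,\ j\in J\}\neq\emptyset$. It is called convex, SOS-convex or linear if every $g_j$ is convex, SOS-convex or affine, respectively. We write $g_\lambda:=\sum_j\lambda_jg_j$.

An *uncertainty set* is a compact convex set $\mathcal U\subset\mathbb R[x]_d$ that contains all affine functions with sufficiently small coefficients. For a convex objective $f$ and $\alpha\ge0$, the robust counterpart is

$$(RP_\alpha)\qquad\inf_{x\in\mathbb R^n}\{f(x):\ g_j(x)+h_j(x)\le0,\ \forall h_j\in\alpha\,\mathcal U,\ j\in J\}.$$

Its constraints read $g_j+\alpha\sigma\le0$, where $\sigma(x):=\max_{h\in\mathcal U}h(x)$ is the *worst-case function*. This function is locally Lipschitz, and $\sigma(x)\ge c(1+\|x\|_2)$ for some $c>0$.

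**Definition 2.1 (Radius and distance to infeasibility)** The radius of robust feasibility, the distance to infeasibility (cf. [5]) and the sum-of-squares bound are

$$\begin{aligned}
\rho(g,\mathcal U)&:=\sup\{\alpha\ge0:(RP_\alpha)\text{ is feasible}\},\\
\delta(g,\mathcal U)&:=\inf\{\alpha\ge0:\ \exists h_j\in\alpha\,\mathcal U\text{ with }\{x:g_j(x)+h_j(x)\le0,\ j\in J\}=\emptyset\},\\
\rho_{\rm sos}(g,\mathcal U)&:=\inf\{\alpha\ge0:\ \exists\lambda\in\Delta_m,\ h\in\alpha\,\mathcal U\text{ with }h+g_\lambda\in\Sigma^2[x]\}.
\end{aligned}$$

We omit the arguments when they are clear. By compactness and (F1), the last infimum is attained when it is finite. Theorem 3.1 of [10], with no initial uncertainty, says that $\rho=\rho_{\rm sos}$ for SOS-convex systems when $\mathcal U$ is the Euclidean ball of affine functions.

For every convex system,

$$\rho=\sup_{x\in\mathbb R^n}\frac{-\max_jg_j(x)}{\sigma(x)}\in[0,\infty),\tag{1}$$

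where finiteness holds because each $g_j$ has an affine minorant. Moreover,

$$h\in\alpha\,\mathcal U,\quad\lambda\in\Delta_m,\quad h+g_\lambda\ge0\text{ on }\mathbb R^n\quad\Longrightarrow\quad\delta\le\alpha.\tag{2}$$

Indeed, if $c\in\mathcal U$ is a positive constant and $\epsilon>0$, then adding $h+\epsilon c\in(\alpha+\epsilon)\mathcal U$ to every constraint destroys feasibility. Since a robust feasible point solves every perturbed system, we get

$$\rho\le\delta\le\rho_{\rm sos}.\tag{3}$$

The next lemma supplies the certificates for the reverse inequalities.

**Lemma 2.1** *Let $\mathcal A$ be a closed convex set of affine minorants of $\sigma$ that is stable under subtraction of nonnegative constants. Suppose that, for every $y$ in a dense subset of $\mathbb R^n$, some $\ell\in\mathcal A$ satisfies $\ell(y)=\sigma(y)$. Then $\sigma=\sup_{\ell\in\mathcal A}\ell$, so $\sigma$ is convex. Moreover, for every convex system $g$ there exist $\lambda\in\Delta_m$ and $\ell\in\mathcal A$ with $g_\lambda+\rho\ell\ge0$ on $\mathbb R^n$.*

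**Proof.** The function $\sup_{\ell\in\mathcal A}\ell$ is finite and convex, hence continuous. It agrees with $\sigma$ on a dense set, and so everywhere.

We claim that every affine minorant $\ell_0=r_0+\langle w_0,\cdot\rangle$ of $\sigma$ lies in $\mathcal A$. Otherwise, strict separation gives $(x,t)\in\mathbb R^{n+1}$ with

$$\langle w_0,x\rangle+tr_0>\kappa:=\sup\{\langle w,x\rangle+tr:\ r+\langle w,\cdot\rangle\in\mathcal A\}.$$

Since $r$ can be decreased freely, $t\ge0$. If $t>0$, then $\ell_0(x/t)>\sigma(x/t)$. If $t=0$, then $\sigma(sx)\le\sigma(0)+s\kappa<\ell_0(sx)$ for large $s>0$. Both cases contradict $\ell_0\le\sigma$.

By (1), the convex inequalities $g_j+\rho\sigma<0$, $j\in J$, have no common solution. The convex theorem of the alternative [27, Theorem 21.1] gives $\lambda\in\Delta_m$ with $-g_\lambda\le\rho\sigma$. The left side is concave and the right side is convex, and both are finite. So some affine function $a$ satisfies $-g_\lambda\le a\le\rho\sigma$. If $\rho>0$, take $\ell=a/\rho$, which lies in $\mathcal A$ by the claim. If $\rho=0$, any $\ell\in\mathcal A$ will do. $\square$

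We now specialize to balls. Fix $1<p\le\infty$, and let $q\in[1,\infty)$ satisfy $1/p+1/q=1$. Given weights $\tau_\beta\ge0$ for $|\beta|\le d$, with $\tau_\beta>0$ for $|\beta|\le1$, define

$$\mathcal U_{p,\tau}:=\Big\{\sum_{|\beta|\le d}\tau_\beta u_\beta x^\beta:\ \|u\|_p\le1\Big\},\qquad F(z):=\sum_{|\beta|\le d}\tau_\beta^q\,z^\beta .$$

A zero weight means that the coefficient is certain. For $h=\sum_\beta h_\beta x^\beta$, we have $h\in\alpha\,\mathcal U_{p,\tau}$ exactly when $\|h\|_{p,\tau}:=\|(h_\beta/\tau_\beta)_\beta\|_p\le\alpha$. Here $0/0=0$, and the norm is infinite if $h_\beta\ne0=\tau_\beta$ for some $\beta$.

The worst-case perturbations turn out to be rescalings of the single polynomial $F$.

**Lemma 2.2** *Let $\mathcal U=\mathcal U_{p,\tau}$. Then $\sigma(x)=F(|x|^q)^{1/q}$. Let $y$ have no zero coordinate, and put $D_y:=\operatorname{diag}(\operatorname{sign}(y_i)|y_i|^{q-1})$. Then the unique $h\in\mathcal U$ with $h(y)=\sigma(y)$ is*

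$$h_y(x):=\sigma(y)^{1-q}F(D_yx),$$

*and*

$$R_{h_y}(x;y)=\sigma(y)^{1-q}R_F(D_yx;|y|^q).\tag{4}$$

**Proof.** Hölder's inequality gives $\sigma(x)=\|(\tau_\beta x^\beta)_\beta\|_q$. At $y$, equality holds precisely for those $u$ in the unit ball that satisfy

$$u_\beta=\operatorname{sign}(y^\beta)\big(\tau_\beta|y^\beta|/\sigma(y)\big)^{q-1}\quad\text{whenever }\tau_\beta>0 .$$

This includes the case $p=\infty$, because $y^\beta\ne0$. The corresponding polynomial is $h_y$. Formula (4) follows from $D_yy=|y|^q$ and the chain rule. $\square$

As in the work of Helton and Nie [13] and Lasserre [18], exactness will follow from sum-of-squares certificates for supporting hyperplanes. By (4), these certificates involve only $F$.

**Theorem 2.1 (Exactness criterion for weighted balls)** *For $\mathcal U=\mathcal U_{p,\tau}$ with $1<p\le\infty$, the following statements are equivalent.*

*(a) $\rho=\rho_{\rm sos}$ for every SOS-convex system.*

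*(b) $\rho=\rho_{\rm sos}$ for every linear system.*

*(c) $R_F(z;w)\in\Sigma^2[z]$ for every $w\in\mathbb R^n$ with positive coordinates.*

*If they hold, then $\rho=\delta$ for every convex system.*

**Proof.** Assume (c), and let

$$\mathcal A:=\{\ell\text{ affine}:\ h-\ell\in\Sigma^2[x]\text{ for some }h\in\mathcal U\}.\tag{5}$$

This is a convex set of minorants of $\sigma$, stable under subtraction of nonnegative constants. It is closed by compactness of $\mathcal U$ and (F1). If $y$ has no zero coordinate, then (4) shows that $\mathcal A$ contains the tangent of $h_y$ at $y$, whose value at $y$ is $\sigma(y)$.

Thus, for a convex system, Lemma 2.1 yields $\lambda\in\Delta_m$, an affine $\ell$ and $h\in\mathcal U$ such that

$$g_\lambda+\rho h=(g_\lambda+\rho\ell)+\rho(h-\ell),$$

where the first summand is nonnegative and the second is a sum of squares. By (2) and (3), $\rho=\delta$. If the system is SOS-convex, the first summand is also a sum of squares by (F3), and so $\rho=\rho_{\rm sos}$. This proves (a) and the final assertion. Clearly (a) implies (b).

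Assume (b). Given $w$, choose $y$ with $|y|^q=w$. As $\sigma$ is positive and locally Lipschitz, there is $K>0$ with $\sigma(x)\ge\sigma(y)-K\|x-y\|_\infty$ for all $x\in\mathbb R^n$. By (1), the linear system

$$\pm K(x_i-y_i)-\sigma(y)\le0,\qquad i=1,\dots,n,$$

has radius $1$. Hence $h+g_\lambda\in\Sigma^2[x]$ for some $h\in\mathcal U$ and $\lambda\in\Delta_{2n}$. Since $g_\lambda(y)=-\sigma(y)$, we get $h(y)\ge\sigma(y)$, and Lemma 2.2 forces $h=h_y$.

The nonnegative polynomial $h_y+g_\lambda$ vanishes at $y$, so its gradient vanishes there too. As $g_\lambda$ is affine, this gives $h_y+g_\lambda=R_{h_y}(\cdot\,;y)$. Now (c) follows from (4), since $D_y$ is invertible. $\square$

## 3 Exact Formulas for the Radius

We call $\mathcal U_{p,\tau}$ *degree-weighted* if $\tau_\beta=\tau_{|\beta|}$, where $\tau_0,\tau_1>0$ and $\tau_2,\dots,\tau_d\ge0$. For such a ball, put

$$\varphi(t):=F(t1_n)=\sum_{k=0}^d\binom{n+k-1}{k}\tau_k^q\,t^k,\qquad\psi(t):=R_\varphi(t;0)=\sum_{k=2}^d\binom{n+k-1}{k}\tau_k^q\,t^k .$$

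The following lemma reduces the criterion of Theorem 2.1 to one variable.

**Lemma 3.1** *Let $\mathcal U_{p,\tau}$ be degree-weighted, and let $w\in\mathbb R^n_+$.*

*(i) $R_F(x^2;w)\in\Sigma^2[x]$.*

*(ii) If $\psi\ge0$ on $\mathbb R$, then $R_F(z;w)\in\Sigma^2[z]$.*

**Proof.** Let $\mu$ be the uniform probability measure on $\Delta_n$. Dirichlet's integral gives $\int\theta^\beta d\mu(\theta)=(n-1)!\,\beta_1!\cdots\beta_n!/(n-1+|\beta|)!$. By the multinomial theorem,

$$\sum_{|\beta|=k}z^\beta=\binom{n+k-1}{k}\int\langle\theta,z\rangle^k\,d\mu(\theta).$$

Therefore

$$F(z)=\int\varphi(\langle\theta,z\rangle)\,d\mu(\theta),\qquad R_F(z;w)=\int R_\varphi\big(\langle\theta,z\rangle;\langle\theta,w\rangle\big)\,d\mu(\theta).\tag{6}$$

Fix $\theta\in\Delta_n$ and put $s=\langle\theta,w\rangle\ge0$. The polynomial $\varphi$ has nonnegative coefficients, so it is convex on $[0,\infty)$. Thus $R_\varphi(t;s)\ge0$ for $t\ge0$. Since $\langle\theta,x^2\rangle\in\Sigma^2[x]$, fact (F2) shows that $R_\varphi(\langle\theta,x^2\rangle;s)\in\Sigma^2[x]$. Now (i) follows from (6) and (F1).

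Suppose that $\psi\ge0$. For $t\le0$, all three terms on the right of

$$R_\varphi(t;s)=\psi(t)+R_\varphi(0;s)+(\varphi'(0)-\varphi'(s))\,t$$

are nonnegative. So $R_\varphi(\cdot\,;s)$ is nonnegative on $\mathbb R$ and hence a sum of squares. Then (ii) follows from (6) and (F1). $\square$

Our first formula needs no condition on the parity of $d$ or on the sizes of the weights.

**Theorem 3.1 (The radius under uncertainty in all coefficients)** *Let $\mathcal U=\mathcal U_{p,\tau}$ be degree-weighted, with $1<p\le\infty$. Then $\sigma$ is convex, and for every SOS-convex system $g$,*

$$\rho(g,\mathcal U)=\min_{\substack{h\in\mathbb R[x]_d,\ \lambda\in\Delta_m\\ r\in\mathbb R,\ v,w\in\mathbb R^n}}\left\{\|h\|_{p,\tau}\ \left|\ \begin{array}{l}r+\langle w,x\rangle+g_\lambda(x)\in\Sigma^2[x],\\ h(x^2)-r-\langle v,x^2\rangle\in\Sigma^2[x],\\ -v\le w\le v\end{array}\right.\right\}.\tag{7}$$

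**Proof.** Suppose that $(h,r,v,w)$ satisfies the last two constraints and $\|h\|_{p,\tau}<\infty$. Every $|x|$ is the coordinatewise square of a real vector, and $\sigma(|x|)=\sigma(x)$. Hence

$$r+\langle w,x\rangle\le r+\langle v,|x|\rangle\le h(|x|)\le\|h\|_{p,\tau}\,\sigma(x)\quad\text{for all }x\in\mathbb R^n.\tag{8}$$

If the first constraint also holds, then $\max_jg_j\ge-\|h\|_{p,\tau}\,\sigma$. So (1) gives $\rho\le\|h\|_{p,\tau}$.

For the converse, let $\mathcal A'$ consist of the functions $r+\langle w,\cdot\rangle$ for which the last two constraints hold with some $v$ and some $h\in\mathcal U$. By (8), this is a set of minorants of $\sigma$. It is convex and stable under subtraction of nonnegative constants. Replacing $v$ by $|w|$ adds the sum of squares $\langle v-|w|,x^2\rangle$ to the second constraint, so we may always take $v=|w|$. Compactness of $\mathcal U$ and (F1) then show that $\mathcal A'$ is closed.

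Let $y$ have no zero coordinate, and put

$$h=h_{|y|},\qquad v=\nabla h(|y|),\qquad r=\sigma(y)-\langle v,|y|\rangle,\qquad w_i=\operatorname{sign}(y_i)v_i .$$

As $h$ has nonnegative coefficients, $v\ge0$, and so $-v\le w\le v$. By (4),

$$h(x^2)-r-\langle v,x^2\rangle=\sigma(y)^{1-q}R_F\big((D_{|y|}^{1/2}x)^2;|y|^q\big),$$

which is a sum of squares by Lemma 3.1(i). So $r+\langle w,\cdot\rangle\in\mathcal A'$, and its value at $y$ is $\sigma(y)$.

Lemma 2.1 now shows that $\sigma$ is convex. It also gives $\lambda\in\Delta_m$ and $\ell\in\mathcal A'$ with $g_\lambda+\rho\ell\ge0$, and this polynomial is a sum of squares by (F3). If $(h,r,v,w)$ certifies that $\ell\in\mathcal A'$, then $\lambda$ and $\rho\cdot(h,r,v,w)$ are feasible in (7), with objective value at most $\rho$. $\square$

For rational $p$ and for $p=\infty$, problem (7) can be written as an SDP. Its size is polynomial in $n$ and $m$ when $p$ and all degrees are fixed.

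We next determine when the simpler formula $\rho=\rho_{\rm sos}$ remains valid.

**Theorem 3.2 (Radius and distance to infeasibility)** *Let $\mathcal U=\mathcal U_{p,\tau}$ be degree-weighted, with $1<p\le\infty$. The following statements are equivalent.*

*(a) $\rho=\rho_{\rm sos}$ for every SOS-convex system.*

*(b) $\rho=\delta$ for every convex system.*

*(c) $\rho=\delta$ for every system consisting of one linear inequality.*

*(d) $\sum_{k=2}^d\binom{n+k-1}{k}\tau_k^q\,t^k\ge0$ for all $t\in\mathbb R$.*

**Proof.** By Lemma 3.1(ii) and Theorem 2.1, (d) implies (a) and (b). Each of (a) and (b) implies (c), in view of (3).

Assume (c). Let $s>0$ and $y=s^{1/q}1_n$, and let $\ell$ be the tangent of $h_y$ at $y$. The proof of Theorem 3.1 shows that $\ell\le\sigma$ and $\ell(y)=\sigma(y)>0$. So the inequality $-\ell(x)\le0$ is feasible and has radius $1$.

By (c), there are $\alpha_i\to1$ and $h^{(i)}\in\alpha_i\,\mathcal U$ with $h^{(i)}>\ell$ on $\mathbb R^n$. A cluster point $h$ of this sequence lies in $\mathcal U$ and satisfies $h\ge\ell$. In particular $h(y)\ge\sigma(y)$, so $h=h_y$ by Lemma 2.2. Thus (4) gives $R_F(z;s1_n)\ge0$ for all $z$. Taking $z=t1_n$ yields $R_\varphi(t;s)\ge0$, and letting $s\downarrow0$ yields (d). $\square$

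Condition (d) is trivial for affine uncertainty, which recovers the formula of [10]. For $d=4$ it reads $(n+2)\tau_3^{2q}\le3(n+3)(\tau_2\tau_4)^q$. For unweighted balls it becomes a parity condition.

**Corollary 3.1 (Unweighted balls)** *Let $1<p\le\infty$, $d\ge2$ and $\mathcal U=\{h\in\mathbb R[x]_d:\|h\|_p\le1\}$, where $\|h\|_p$ is the $\ell_p$ norm of the coefficients.*

*(i) If $d$ is even, then $\rho=\delta$ for every convex system, and for every SOS-convex system*

$$\rho(g,\mathcal U)=\min_{h\in\mathbb R[x]_d,\ \lambda\in\Delta_m}\{\|h\|_p:\ h+g_\lambda\in\Sigma^2[x]\}.\tag{9}$$

*Moreover, the feasible set of $(RP_\alpha)$ is unchanged if $\mathcal U$ is replaced by the set of its SOS-convex members.*

*(ii) If $d$ is odd, then $\rho<\delta\le\rho_{\rm sos}$ for some single linear inequality.*

**Proof.** For odd $d$, the polynomial $\psi$ has odd degree. So (ii) follows from Theorem 3.2 and (3).

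Let $d$ be even. Now $\varphi$ is the Taylor polynomial of degree $d$ of $(1-t)^{-n}$ at $0$. So $\varphi''$ is the Taylor polynomial of degree $d-2$ of $n(n+1)(1-t)^{-n-2}$. All derivatives of this function are positive on $(-\infty,1)$. For $t<0$, the Lagrange remainder therefore has the sign of $t^{d-1}$, which gives

$$\varphi''(t)>n(n+1)(1-t)^{-n-2}>0 .$$

Clearly $\varphi''>0$ on $[0,\infty)$ as well. Hence $\psi\ge0$, and Theorem 3.2 gives $\rho=\delta$ and (9).

By (6), (F1) and (F2),

$$v^T\nabla^2F(z)v=\int\varphi''(\langle\theta,z\rangle)\langle\theta,v\rangle^2d\mu(\theta)$$

is a sum of squares in $(z,v)$. So $F$ and all the $h_y$ are SOS-convex. The SOS-convex members of $\mathcal U$ form a compact set. Their pointwise maximum is continuous and equals $\sigma$ on a dense set, hence everywhere. $\square$

The next two examples illustrate the two cases.

**Example 3.1** Let $n=2$, $d=4$, $p=\infty$ and $\tau\equiv1$, and let $g(x)=5-4x_1-4x_2$. There are $15$ uncertain coefficients, so the point $(1,1)$ in (1) gives $\rho\ge3/15$. Here $\varphi(t)=1+2t+3t^2+4t^3+5t^4$. With $t_\theta=\theta x_1+(1-\theta)x_2$, formula (6) gives

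$$F(x)+5g(x)=\int_0^1(t_\theta-1)^2(5t_\theta^2+14t_\theta+26)\,d\theta\in\Sigma^2[x].$$

So $h=F/5$ is optimal in (9), and $\rho=\delta=1/5$. If only the affine data are uncertain, the radius is $4$.

**Example 3.2** Let $n=1$, $d=3$, $p=\infty$ and $\tau\equiv1$, and let $g(x)=1-3x$. The point $x=1$ gives $\rho\ge1/2$. In (7), take $h=(1+x+x^2+x^3)/2$, $r=-1$ and $v=w=3$. The two polynomials in the constraints are $0$ and $\frac12(x^2-1)^2(x^2+3)$, so $\rho=1/2$.

On the other hand, $g+h$ can be positive on $\mathbb R$ only if $h$ has no cubic term. Corollary 3.1 with $d=2$ therefore gives

$$\delta=\rho_{\rm sos}=\max_{x\ge0}\frac{3x-1}{1+x+x^2}=\frac{2\sqrt{13}-5}{3}\approx0.737 .$$

For $1/2<\alpha<\delta$, every perturbed inequality is solvable, yet no point solves them all.

The same certificates give the optimal value of the robust counterpart. For $p=\infty$ and $\tau\equiv1$, the norm term below is the penalty that appears in [20].

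**Corollary 3.2 (Exact relaxation of the robust counterpart)** *Let $\mathcal U_{p,\tau}$ satisfy condition (c) of Theorem 2.1, as unweighted balls of even degree do. Let $f$ and $g$ be SOS-convex, and let $D\ge d$ be an even bound on their degrees. Then the optimal value of $(RP_\alpha)$ is*

$$\inf\big\{L(f):\ L(g_j)+\alpha\,\|(\tau_\beta L(x^\beta))_{|\beta|\le d}\|_q\le0,\ j\in J\big\},$$

*where $L$ ranges over the linear functionals on $\mathbb R[x]_D$ that satisfy $L(1)=1$ and are nonnegative on squares.*

**Proof.** Evaluation at a robust feasible point is a feasible $L$ with the same objective value. Conversely, let $L$ be feasible and put $\bar x=(L(x_i))_i$. By (F3), the polynomials $R_f(\cdot\,;\bar x)$ and $R_{g_j}(\cdot\,;\bar x)$ are sums of squares. This gives Lasserre's Jensen inequalities [18], $f(\bar x)\le L(f)$ and $g_j(\bar x)\le L(g_j)$.

For $\ell$ and $h$ as in (5), we have $\ell(\bar x)=L(\ell)\le L(h)\le\|(\tau_\beta L(x^\beta))_\beta\|_q$. By Lemma 2.1, the same bound holds for $\sigma(\bar x)$. So $\bar x$ is robust feasible, with $f(\bar x)\le L(f)$. $\square$

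**Remark 3.1** (i) Formulas (7) and (9) extend to $p=1$ under the same remaining hypotheses. Indeed, $\|h\|_{p,\tau}\le\|h\|_{1,\tau}\le\nu^{1-1/p}\|h\|_{p,\tau}$ with $\nu=\binom{n+d}{d}$, so both sides of each formula converge as $p\downarrow1$. For $p=1$ and even $d\ge\max_j\deg g_j$, it is already known from [19] that the minimizer in (9) can be taken of the form $c_0+\sum_ic_ix_i^d$ with all $c_i\ge0$.

(ii) Theorem 2.1 also covers weights that are not functions of the degree. For the Bombieri–Weyl ball, $p=2$ and $F(z)=(1+z_1+\dots+z_n)^d$. This polynomial is SOS-convex for even $d$, so condition (c) of that theorem holds.

## 4 Uncertainty Sets for Which the Radius Is NP-Hard

If $\sigma$ is convex, then $(RP_\alpha)$ is a convex program for every convex system. We now show that nonconvexity of $\sigma$ in one fixed dimension already leads to NP-hardness.

Fix $d$. For each $n$, let $\mathcal U_n\subset\mathbb R[x_1,\dots,x_n]_d$ be an uncertainty set with worst-case function $\sigma_n$. We call $(\mathcal U_n)$ a *compatible family* if:

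- each $\mathcal U_n$ is semialgebraic and defined over $\mathbb Q$;
- the coefficients of all members of all $\mathcal U_n$ are bounded in absolute value by one integer $C$;
- $\sigma_{n+1}(x,0)=\sigma_n(x)$ for all $n$ and $x\in\mathbb R^n$.

The reduction below adapts the idea used by Pardalos and Vavasis [26] and Matsui [24] for quadratic programs with one negative eigenvalue. Rational data are encoded in binary.

**Theorem 4.1 (Nonconvexity implies NP-hardness)** *Let $(\mathcal U_n)$ be a compatible family in which some $\sigma_k$ is not convex. Then it is NP-hard to decide, given $n$ and a linear system $g$ on $\mathbb R^n$ with rational data, whether $\rho(g,\mathcal U_n)\ge1$.*

**Proof.** *Step 1: a strictly concave arc.* By continuity, $\chi(t):=\sigma_k(y+tz)$ is nonconvex for some $y,z\in\mathbb Q^k$. Being semialgebraic, $\chi$ is $C^3$ outside a finite set. On each bounded interval, $\chi$ is a maximum of polynomials with uniformly bounded second derivatives, so $\chi(t)+Mt^2$ is convex there for some $M$. Hence $\chi'$ can only jump upward.

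It follows that $\chi''<0$ on some open interval, since otherwise $\chi$ would be convex. After a rational shift of $y$ and rescaling of $z$, we have

$$\chi(t)=c_0+c_1t-c_2t^2+O(t^3)\quad\text{for }0\le t\le1,\qquad c_0,c_2>0.\tag{10}$$

By the Tarski–Seidenberg theorem, $c_0,c_1,c_2$ are algebraic. They are fixed numbers, so they can be approximated in time polynomial in the number of digits required.

*Step 2: a polytope.* Take a 3-SAT formula with $N$ variables and three literals per clause. By adding unused variables, we may assume that $N$ exceeds any fixed constant. For $\xi,\eta\in\mathbb R^N$, put

$$t_i=\sum_{l\le i}3^{l-1}\xi_l,\qquad T_i=\frac{3^i-1}{2},\qquad t=t_N,\qquad s=\sum_{i=1}^N\big(2\cdot3^{i-1}\eta_i+9^{i-1}\xi_i\big).$$

Let $Q$ be the polytope defined by

$$0\le\xi_i\le1,\qquad0\le\eta_i\le T_{i-1},\qquad\eta_i\ge t_{i-1}-T_{i-1}(1-\xi_i),\qquad i=1,\dots,N,$$

together with the requirement that the values $\xi_i$ or $1-\xi_i$ of the literals of each clause sum to at least $1$. It contains the point $\xi_i=1/2$, $\eta_i=T_{i-1}$. On $Q$ we have $\xi_i,\eta_i,t\in[0,3^N]$ and $s\in[0,9^N]$.

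On $Q$ we also have $\eta_i\ge\xi_i\eta_i\ge\xi_it_{i-1}-T_{i-1}\xi_i(1-\xi_i)$. Writing $t^2=\sum_i(t_i^2-t_{i-1}^2)$ and using $3^{i-1}-2T_{i-1}=1$, we get

$$s-t^2=\sum_{i=1}^N\Big(2\cdot3^{i-1}(\eta_i-\xi_it_{i-1})+9^{i-1}\xi_i(1-\xi_i)\Big)\ge\sum_{i=1}^N3^{i-1}\xi_i(1-\xi_i).$$

A satisfying assignment $\xi\in\{0,1\}^N$, with $\eta_i=\xi_it_{i-1}$, gives a point of $Q$ where $s-t^2=0$.

Conversely, suppose that a point of $Q$ has no $\xi_i$ in $[1/3,2/3]$. Then every clause has a literal of value greater than $2/3$, and rounding $\xi$ satisfies the formula. So, if the formula is unsatisfiable, $s-t^2\ge2/9$ throughout $Q$.

*Step 3: placing $Q$ near the arc.* Let $\epsilon=100^{-N}$, $n=k+2N$ and

$$P:=\{(y+\epsilon tz,\ \epsilon^3\xi,\ \epsilon^3\eta):(\xi,\eta)\in Q\}\subset\mathbb R^n .$$

This nonempty polytope has a rational description $\langle a_i,x\rangle\le b_i$, $i=1,\dots,m'$, of polynomial size, obtained directly from that of $Q$. We regard $t$ and $s$ as linear functions of the last $2N$ coordinates of $x$.

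Put $B=2+\|y\|_\infty+\|z\|_\infty$. The cube $[-B,B]^n$ contains all points within $\ell_\infty$ distance $1$ of $P$. On this cube, $\Theta:=\lceil Cd(n+1)^dB^d\rceil=O(N^d)$ is both an upper bound and an $\ell_\infty$ Lipschitz constant for $\sigma_n$. Compatibility then gives

$$|\sigma_n(x)-\chi(\epsilon t)|\le\Theta\,3^N\epsilon^3\quad\text{for }x\in P .$$

Choose rationals $\tilde c_i$ within $\epsilon^3$ of $c_i$, and define the affine function

$$g_0(x):=-\tilde c_0-\tilde c_1\epsilon t+\tilde c_2\epsilon^2(s-1/9).$$

By (10), for $x\in P$,

$$g_0(x)+\sigma_n(x)=c_2\epsilon^2(s-t^2-1/9)+O(27^N\epsilon^3),$$

with an implied constant independent of the formula. Since $27^N\epsilon\to0$, for large $N$ we have $g_0<0$ on $P$, and

$$\min_P(g_0+\sigma_n)\ \begin{cases}\le0&\text{if the formula is satisfiable},\\ \ge2\epsilon^3&\text{otherwise}.\end{cases}\tag{11}$$

*Step 4: enforcing $P$ by uncertain constraints.* Hoffman's error bound, in the form of [28, Theorem 10.5], and Cramer's rule give an integer $H$, computable in polynomial time, such that

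$$\operatorname{dist}_\infty(x,P)\le H\max\{0,\max_i(\langle a_i,x\rangle-b_i)\}\quad\text{for all }x\in\mathbb R^n .$$

Let $\Lambda=\Theta+\|\nabla g_0\|_1$, which is a Lipschitz constant for $g_0+\sigma_n$ on the cube. Put $K=H\Theta\Lambda\epsilon^{-3}$ and

$$g_i(x):=K(\langle a_i,x\rangle-b_i)-\Theta,\qquad i=1,\dots,m'.$$

The linear system $g=(g_0,\dots,g_{m'})$ is constructed in polynomial time, and every point of $P$ solves it.

If the formula is satisfiable, a minimizer in (11) satisfies $g_i+\sigma_n\le0$ for all $i\ge0$. So $\rho\ge1$.

If it is unsatisfiable, let $x$ be any solution of $g(x)\le0$. Then $\operatorname{dist}_\infty(x,P)\le H\Theta/K=\epsilon^3/\Lambda\le1$. By (11), $g_0(x)+\sigma_n(x)\ge\epsilon^3$, and so $-g_0(x)/\sigma_n(x)\le1-\epsilon^3/\Theta$. At all other points the quotient in (1) is negative. Hence $\rho<1$. $\square$

Theorems 2.1 and 4.1 together classify the following models, in which only some quadratic coefficients are uncertain.

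**Corollary 4.1 (Interval uncertainty on a graph)** *Fix a simple graph $G$ on the vertices $1,2,\dots$, and let $A_n$ be the adjacency matrix of the subgraph induced by $\{1,\dots,n\}$. Let $\mathcal U_n$ consist of the polynomials in $\mathbb R[x_1,\dots,x_n]_2$ with coefficients in $[-1,1]$ in which $x_ix_j$, $i\ne j$, occurs only if $ij$ is an edge.*

*(i) If every $A_n$ has least eigenvalue at least $-2$, then $\rho=\delta=\rho_{\rm sos}$ for every SOS-convex system.*

*(ii) Otherwise, deciding whether $\rho(g,\mathcal U_n)\ge1$ is NP-hard for linear systems.*

**Proof.** The sets $\mathcal U_n$ form a compatible family of weighted balls with $p=\infty$ and

$$F(z)=1+\langle1_n,z\rangle+\tfrac12z^T(2I_n+A_n)z .$$

Thus $R_F(z;w)=\frac12(z-w)^T(2I_n+A_n)(z-w)$, and (i) follows from Theorem 2.1. Since $\sigma_n=F$ on $\mathbb R^n_+$, (ii) follows from Theorem 4.1. $\square$

By the theorem of Cameron, Goethals, Seidel and Shult [4], the finite connected graphs with least eigenvalue at least $-2$ are the generalized line graphs and finitely many exceptions.

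**Example 4.1** Tridiagonal uncertainty in the Hessian corresponds to a path, whose eigenvalues exceed $-2$. So the radius of an SOS-convex system is the value of one SDP. For pentadiagonal uncertainty, $A_n$ is the Toeplitz matrix with symbol $2\cos\omega+2\cos2\omega$. Its least eigenvalue tends to the minimum $-9/4$ of the symbol, so the radius is NP-hard to compute. If all the remaining entries are made uncertain as well, the graph is complete and the SDP formula holds again.

We next consider the budgeted sets of Bertsimas and Sim [2]. They lie between the $\ell_1$ and $\ell_\infty$ balls, for both of which (7) holds.

**Corollary 4.2 (Budgeted uncertainty)** *Fix $d\ge2$ and a rational $\Gamma>1$, and let*

$$\mathcal U_n=\{h\in\mathbb R[x_1,\dots,x_n]_d:\ \|h\|_\infty\le1,\ \|h\|_1\le\Gamma\}.$$

*Then deciding whether $\rho(g,\mathcal U_n)\ge1$ is NP-hard for linear systems.*

**Proof.** The family is compatible. Let $k=\lceil\Gamma\rceil$ and $x=(s,t,\dots,t)\in\mathbb R^k$ with $s>t>1$. The largest monomial at $x$ has value $s^d$, and the next $k-1$ have value $s^{d-1}t$. The worst case spends the budget on these monomials, so

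$$\sigma_k(x)=s^d+(\Gamma-1)s^{d-1}t .$$

The Hessian of this function of $(s,t)$ has negative determinant. So $\sigma_k$ is not convex, and Theorem 4.1 applies. $\square$

**Remark 4.1 (Inapproximability when the graph is part of the input)** The gap in the proof of Theorem 4.1 is exponentially small. If the graph in Corollary 4.1 is part of the input, even coarse approximation is hard.

Let $G$ have $n$ vertices and stability number $\kappa$, and take the single constraint $g(x)=n-\langle1_n,x\rangle$. The Motzkin–Straus theorem [25] gives $z^T(I_n+A_n)z\ge\|z\|_1^2/\kappa$ for $z\ge0$, so $\sigma_n(x)\ge\|x\|_1^2/(2\kappa)$. By (1), $\rho\le\kappa/(2n)$. The point equal to $2n/\kappa$ on a maximum stable set and $0$ elsewhere gives

$$\rho\ge\frac{n}{1+2n+4n^2/\kappa}\ge\frac{\kappa}{7n}.$$

For every $\epsilon\in(0,1)$, approximating $\kappa$ within a factor $n^{1-\epsilon}$ is NP-hard [30]. The same is therefore true of $\rho$.

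**Future work:** For $1<p<\infty$ and general weights, we have not settled the case in which $\sigma$ is convex but the criterion of Theorem 2.1 fails. Theorem 3.1 covers it only for degree-weighted balls. It would also be useful to find a combinatorial analogue of Corollary 4.1 for sets of uncertain monomials of higher degree.
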